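# On the Optimal Order of Local Convergence of Algorithms Using Inexact Gradient Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carter proved that trust region algorithms converge globally when function values are exact and the relative error in the gradient is bounded by a suitable constant $\zeta<1$. He asked what accuracy is needed for fast local convergence. We answer this question for strongly convex functions of $n$ variables with a fixed finite degree of smoothness $p\ge3$. One exact value together with one approximate gradient counts as one evaluation.

For every fixed $\zeta\in(0,1)$, the best possible order of convergence per evaluation is $1+(2+o(1))\ln n/n^2$ as $n\to\infty$. A trust region algorithm attains this as a q-order, and no method, deterministic or randomized, improves the leading term. For large $n$, no deterministic method guarantees better than linear convergence during its first $(1-\epsilon)n^2/2$ evaluations, even on well conditioned quadratics. If the relative error decreases like $\|g\|^\theta$ with $0\le\theta\le1/n$, the optimal order of deterministic methods is $1+\Theta(\theta+\ln n/n^2)$.

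**Key words.** Unconstrained optimization, trust region methods, inexact gradients, superlinear convergence, optimal order, lower bounds.

## 1. Introduction

**1.1. Local convergence with inexact gradients.** We consider the minimization of a smooth function $f:\mathbb R^n\to\mathbb R$. An *evaluation* at a point $x$ returns the exact value $f(x)$ and a vector $g$ satisfying

$$\|g-\nabla f(x)\|\le\zeta\|g\| \tag{1.1}$$

for a constant $\zeta\in(0,1)$. Carter [5] showed that this condition makes trust region algorithms globally convergent. In his closing remarks he suggested that q-superlinear convergence would follow if the relative error tended to zero. He considered that requirement unrealistic and asked whether something weaker gives fast local convergence.

To treat fixed and decreasing errors together, we use the condition

$$\|g-\nabla f(x)\|\le\zeta\,\min\{1,\|g\|\}^{\theta}\,\|g\|,\qquad 0\le\theta\le1, \tag{1.2}$$

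which is (1.1) when $\theta=0$. Let $\tau^*(n,\theta)$ be the best order of convergence per evaluation that a deterministic method can guarantee on the class of strongly convex $C^p$ functions defined in Section 1.4. Here $p\ge3$ and $\zeta$ are fixed. Methods may have unlimited memory and may evaluate anywhere. We prove four results.

(i) *A fixed relative error permits q-superlinear convergence.* In every dimension, a trust region algorithm attains any q-order below the root $\tau_n>1$ of

$$\tau^{N+n+1}=\tau^N+1,\qquad N=n(n+1)/2. \tag{1.3}$$

After finitely many evaluations, it makes one evaluation per iteration and accepts every step.

(ii) *This order is asymptotically optimal.* As $n\to\infty$,

$$\tau^*(n,0)=1+\frac{2\ln n+O(\ln\ln n)}{n^2}. \tag{1.4}$$

The same formula holds for randomized methods. Exact gradients allow order $1+(1+o(1))\ln n/n$. Thus any fixed relative error, however small, multiplies the asymptotic number of evaluations by at least $(\frac12-o(1))n$.

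(iii) *The superlinear phase begins only after about $n^2/2$ evaluations.* Fix $\epsilon\in(0,1)$ and let $n$ be large. For every deterministic method there are a quadratic with Hessian close to $I$, and answers satisfying (1.1), for which

$$\|x_k-x^*\|\ge n^{-5}(\zeta/512)^k,\qquad 1\le k\le(1-\epsilon)n^2/2. \tag{1.5}$$

The constant $\frac12$ is sharp, because $N+n+1$ values determine a quadratic.

(iv) *Better gradients begin to help when $\theta$ is of order $\ln n/n^2$.* For $0\le\theta\le1/n$ and large $n$, the quantity $\tau^*(n,\theta)-1$ is within constant factors of $\theta+\ln n/n^2$.

**1.2. Earlier work.** The algorithmic ideas behind (i) are classical. For $n=1$, equation (1.3) gives the order $1.324\ldots$ of successive parabolic interpolation [1]. Quadratic interpolation models were used by Winfield [13] and Powell [9], and Mifflin [6] obtained superlinear convergence from function values. Reusing a finite difference Hessian in the manner of Shamanskii [11] and Brent [2] already gives an r-order of the size in (1.4). Secant methods are treated in [8]. Section 2 arranges these ideas so that the entire sequence of evaluation points converges q-superlinearly.

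Our main contribution is the matching limit on all methods. Brent, Winograd and Wolfe [3] determined optimal orders for root finding in one variable, and Woźniakowski [14] studied the maximal order for a prescribed form of information. Rabin [10] proved a quadratic lower bound for solving a general linear system exactly from scalar products with its rows.

More recently, Vasin and Gasnikov [12] proved lower bounds for gradient methods under relative error, in a dimension that grows with the number of iterations. Wu et al. [15] studied the complexity of smooth strongly convex minimization from exact values alone. We know of no earlier determination of the optimal order in many variables, either under (1.1) or from values alone. Our deterministic proofs use a resisting oracle in the sense of Nemirovsky and Yudin [7].

**1.3. Synopsis.** Section 2 presents the algorithm. Section 3 proves the facts about spaces of symmetric matrices on which the lower bounds rest. Section 4 applies them to quadratics and then to the order of convergence. Section 5 summarizes the results and their limitations. The proof for randomized methods is in the Appendix.

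**1.4. Nomenclature and standard assumptions.** We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\|\cdot\|_F$ for the Frobenius norm. The space $\mathcal S$ of real symmetric $n\times n$ matrices has dimension $N$. Projectors are orthogonal.

A function satisfies the *standard assumptions* if it is bounded below and its gradient is Lipschitz on $\mathbb R^n$. For an integer $p\ge3$, the class $\mathcal F_p$ consists of the $C^p$ functions with $\frac12I\preceq\nabla^2f\preceq2I$ whose derivatives of orders $3,\dots,p$ are bounded. The minimizer of such a function is denoted by $x^*$.

A *deterministic method* chooses each evaluation point $x_k$ as a function of the previous answers. A *randomized method* uses Borel functions of those answers and of an independent random seed.

A sequence converging to $x^*$ has *q-order* $\tau$ if $\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^\tau)$. The *r-order* of a sequence is

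$$\liminf_{k\to\infty}\big(\ln^+(1/\|x_k-x^*\|)\big)^{1/k}.$$

Finally, $\tau^*(n,\theta)$ is the supremum of the r-orders that a deterministic method can guarantee for all $f\in\mathcal F_p$ and all answers satisfying (1.2).

## 2. A superlinearly convergent trust region algorithm

**2.1. Introduction.** The values computed for the acceptance test can also be used to build the model. They determine a good model only if the iterates approach the solution from sufficiently varied directions. We ensure this by adding a small prescribed displacement to each step.

Fix a sequence of unit vectors $u_j$ of period $N$ with two properties: any $n$ consecutive vectors are linearly independent, and $u_1u_1^T,\dots,u_Nu_N^T$ form a basis of $\mathcal S$. Almost every choice works, since each requirement excludes only the zeros of a nonzero polynomial.

**2.2. Structure of the algorithm.** We use the following case of [5, Theorem 4.1]. Suppose that the standard assumptions and (1.1) hold and that the ratio thresholds satisfy $0<\eta_1<\eta_2<1-\zeta$. Run Carter's algorithm with identity scaling, bounded model Hessians and exact subproblem solutions. Then it either reaches $g_k=0$ or satisfies $\liminf\|g_k\|=0$.

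Given points $y_0,\dots,y_k$, we consider two models of the form

$$\psi_k(y_k+s)=f(y_k)+a_k^Ts+\tfrac12s^TB_ks .$$

The *value model* interpolates $f$ at $y_{k-N-n},\dots,y_k$. With this model we choose $1<\tau<\tau_n$.

The *secant model* is available when $\theta>0$. It takes $a_k=g(y_k)$ and lets $B_k$ be the symmetric part of the matrix $J$ defined by

$$J(y_j-y_k)=g(y_j)-g(y_k),\qquad k-n\le j<k.$$

With this model we choose $\tau>1$ such that $\tau^{n+1}<\tau^n+\theta$.

**Algorithm (1). Trust region method with displaced steps.**

Select a model, a corresponding $\tau$, thresholds $0<\eta_1<\eta_2<1-\zeta$, and a point $c$.

For cycles $\nu=1,2,\dots$, put $\Delta_j=2^{-\nu\tau^j}$ for $j\ge0$ and do:

- (a) Run Carter's algorithm from $c$ until $\|g\|\le\Delta_{N+n}^2$. Call the resulting point $c$.
- (b) Evaluate at $y_j=c+\Delta_ju_j$ for $j=0,\dots,N+n$.
- (c) For $k=N+n,\ N+n+1,\dots$ do:
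  - (c.1) Form $\psi_k$. End the cycle unless the model is uniquely determined and $B_k\succ0$.
  - (c.2) Set $s_k=-B_k^{-1}a_k+\Delta_{k+1}u_{k+1}$. End the cycle unless $\frac12\Delta_k\le\|s_k\|\le2\Delta_k$.
  - (c.3) Evaluate at $y_{k+1}=y_k+s_k$. End the cycle unless $\|g(y_{k+1})\|\le\Delta_{k+1}^{1/2}$ and
  $$f(y_k)-f(y_{k+1})\ge\eta_1\big(\psi_k(y_k)-\psi_k(y_{k+1})\big)>0.$$

**2.3. Convergence.** We first show that a sufficiently late cycle near a nondegenerate minimizer passes every test.

**LEMMA 2.1.** Assume (1.2). Let $\nabla f(x^*)=0$ and $\nabla^2f(x^*)\succ0$, and let $\nabla^2f$ be Lipschitz near $x^*$. There are a neighborhood $\Omega$ of $x^*$ and an index $\nu_0$ such that a cycle with $\nu\ge\nu_0$ never ends if its step (a) produces $c\in\Omega$.

*Proof.* All estimates below are uniform in $k$, and $o(\cdot)$ refers to $\nu\to\infty$. In particular, $\Delta_{j+1}/\Delta_j\le\Delta_0^{\tau-1}=o(1)$.

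Choose $\mu\in(0,\frac14]$ and $C$ such that, whenever $\|v_j-u_j\|\le2\mu$, all $\alpha\in\mathbb R^n$ and $E\in\mathcal S$ satisfy

$$\|\alpha\|\le C\max_j|\alpha^Tv_j|,\qquad \|E\|\le C\max_j|v_j^TEv_j|. \tag{2.1}$$

The maxima are over any $n$ and any $N$ consecutive indices, respectively. We prove by induction that

$$\|y_j-x^*-\Delta_ju_j\|\le\mu\Delta_j. \tag{2.2}$$

For small $\Omega$ we have $\|c-x^*\|=O(\|\nabla f(c)\|)=O(\Delta_{N+n}^2)$. This gives (2.2) for $j\le N+n$.

Suppose (2.2) holds through index $k$. For $j<k$, the vector $v_j=(y_j-y_k)/\Delta_j$ is within $2\mu$ of $u_j$. Put $\alpha=a_k-\nabla f(y_k)$ and $E=B_k-\nabla^2f(y_k)$.

For the value model, Taylor's theorem turns the interpolation conditions into

$$\alpha^Tv_j+\tfrac12\Delta_jv_j^TEv_j=O(\Delta_j^2),\qquad k-N-n\le j<k.$$

Apply (2.1) to the newest $n$ equations and to the oldest $N$ equations. This gives

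$$\|\alpha\|=O(\Delta_{k-n}\|E\|+\Delta_{k-n}^2),\qquad \|E\|=O(\|\alpha\|/\Delta_{k-n-1}+\Delta_{k-n-N}).$$

Since $\Delta_{k-n}/\Delta_{k-n-1}=o(1)$, it follows that

$$\|E\|=O(\Delta_{k-n-N}),\qquad\|\alpha\|=O(\Delta_{k-n}\Delta_{k-n-N}).$$

The same argument with zero right-hand sides shows that this square linear system is nonsingular.

For the secant model, (1.2) gives $(J-\nabla^2f(y_k))v_j=O(\Delta_j^\theta)$. Hence $\|E\|=O(\Delta_{k-n}^\theta)$ and $\|\alpha\|=O(\Delta_k^{1+\theta})$.

In both cases $B_k=\nabla^2f(x^*)+o(1)$, and

$$\|y_k-B_k^{-1}a_k-x^*\|=O(\|\alpha\|+\Delta_k\|E\|+\Delta_k^2).$$

The right side is $O(\Delta_{k-n-N}^{\,\tau^N+1})$ for the value model and $O(\Delta_{k-n}^{\,\tau^n+\theta})$ for the secant model. By the choice of $\tau$, it is $o(\Delta_{k+1})$. This proves (2.2) for $k+1$.

It remains to check the tests. Put $d=y_k-x^*$. Then $\frac34\Delta_k\le\|d\|\le\frac54\Delta_k$ and $s_k=-d+o(\Delta_k)$, so (c.2) is passed. The predicted reduction is $\frac12s_k^TB_ks_k-\Delta_{k+1}u_{k+1}^TB_ks_k$. Both it and the actual reduction equal $\frac12d^T\nabla^2f(x^*)d+o(\Delta_k^2)$. Finally, $\|g(y_{k+1})\|=O(\Delta_{k+1})$, so (c.3) is passed. □

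**THEOREM 2.2.** Let $f$ satisfy the standard assumptions and let (1.2) hold. Then Algorithm (1) behaves in one of two ways.

(i) Some cycle never ends. The sequence of all evaluation points then converges with q-order $\tau$ to a stationary point.

(ii) There are infinitely many cycles. The gradients at the points $c$ then tend to zero, and no minimizer of the kind in Lemma 2.1 is a limit point of these points.

If $f\in\mathcal F_p$, case (i) occurs.

*Proof.* Step (a) is finite by Carter's theorem. In an unending cycle, (c.2) and $\Delta_{k+1}=\Delta_k^\tau$ show that $y_k$ has a limit $\bar x$, with $\frac14\Delta_k\le\|y_k-\bar x\|\le3\Delta_k$ for large $k$. This gives the q-order, and (c.3) gives $\nabla f(\bar x)=0$.

If every cycle ends, (ii) follows from step (a) and Lemma 2.1. For $f\in\mathcal F_p$ this is impossible, because $\nabla f(c)\to0$ forces $c\to x^*$. □

## 3. Perturbations that preserve the observed values

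**3.1. Introduction.** Fix $b\in\mathbb R^n$ and consider

$$q_H(y)=\tfrac12y^THy-b^Ty,$$

with minimizer $z=H^{-1}b$. Replacing $H$ by $H+V$ preserves the values at $y_1,\dots,y_t$ exactly when $V$ lies in

$$W_t=\{V\in\mathcal S:\ y_j^TVy_j=0\text{ for }j\le t\}. \tag{3.1}$$

This replacement moves the minimizer to

$$z'=z-(H+V)^{-1}Vz. \tag{3.2}$$

Counting parameters is not enough for a lower bound. Only $n$ linear conditions are needed to force $Vz=0$, so a very large space of perturbations may leave the minimizer fixed. We must show that a method cannot reach this situation until it has determined nearly all of $H$.

Call a subspace $A\subset\mathcal S$ *$(z,\rho)$-active*, where $\rho>0$, if

$$\|Vz\|\ge\rho\|V\|\quad\text{for all }V\in A.$$

Then $\dim A=\dim Az\le n$. We show that a small movement of $z$ enlarges an active space unless $Az$ is nearly invariant under most of the available perturbations. We then show that nearly invariant subspaces cannot shrink gradually to zero.

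From now on fix $\epsilon\in(0,\frac12]$, assume $\epsilon^2n\ge64$, and put

$$T=\Big\lfloor\frac{(1-\epsilon)n^2}{2}\Big\rfloor,\qquad r=\Big\lfloor\frac{\epsilon^2n}{32}\Big\rfloor,\qquad\omega=\frac{5^{-5/\epsilon}}{4n}. \tag{3.3}$$

Thus $r\ge2$, $r\ge\epsilon^2n/64$ and $T/r\le32n/\epsilon^2$.

**3.2. Enlarging an active space.**

**LEMMA 3.1.** Let $H\in\mathcal S$ satisfy $\|H-I\|\le\omega$, and put $z=H^{-1}b$. Let $A\subset W\subset\mathcal S$ be subspaces, with $A$ being $(z,\rho)$-active. Let $P$ be the projector onto $Az$, and let $0<\delta\le\omega\rho/12$. At least one of the following holds.

(i) There are $V\in A$ with $\|Vz\|=\delta$ and a subspace $A'$ with $A\subset A'\subset W$ and $\dim A'=\dim A+r$, such that $A'$ is $(z',\omega\delta/4)$-active for $z'=(H+V)^{-1}b$.

(ii) On a subspace of $W$ of codimension at most $rn$,

$$\|(I-P)UP\|\le3n\omega\|U\|. \tag{3.4}$$

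*Proof.* Let $\{v_l\}$ be an orthonormal basis of $Az$. Choose $V_l\in A$ with $V_lz=-\delta v_l$, so that $\|V_l\|\le\omega/12$. By (3.2), this perturbation moves the minimizer to $z+\delta w_l$, where

$$w_l=(H+V_l)^{-1}v_l,\qquad\|w_l-v_l\|\le2\omega.$$

Let $Z=\{U\in W:Uz=0\}$, which has codimension at most $n$ in $W$. Equip $Z$ with the Frobenius norm and consider the maps $U\mapsto(I-P)Uw_l$.

Suppose that each map has fewer than $r$ singular values of size at least $\omega$. On a subspace of $Z$ of codimension at most $(r-1)n$, we then have $\|(I-P)Uw_l\|\le\omega\|U\|_F$ for all $l$. Hence $\|(I-P)Uv_l\|\le(\sqrt n+2)\omega\|U\|$ for all $l$, which gives (ii).

Otherwise there are an index $l$ and an $r$-dimensional space $E\subset Z$ on which $\|(I-P)Uw_l\|\ge\omega\|U\|$. Take $V=V_l$. For $U'\in A$ and $U\in E$, put

$$s=\|U'z+\delta Uw_l\|.$$

Applying $I-P$ gives $\|U\|\le s/(\omega\delta)$. Therefore

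$$\rho\|U'\|\le s+2\delta\|U\|\le3s/\omega,$$

and so $\|U'\|\le s/(4\delta)$. Since $Uz=0$,

$$\|(U'+U)z'\|\ge s-2\delta\|U'\|\ge\frac s2\ge\frac{\omega\delta}{4}\big(\|U'\|+\|U\|\big).$$

Thus the sum $A'=A+E$ is direct and satisfies (i). □

**3.3. Persistence of nearly invariant subspaces.** The next lemma is an analogue, for subspaces, of bounding the number of edges of a graph by repeatedly removing vertices of low degree.

**LEMMA 3.2.** Let $W\subset\mathcal S$ be a subspace, let $a\ge1$ be an integer, and put $\gamma=5^{-n/a}$. Let $P_0=I,P_1,\dots,P_J=0$ be projectors. Suppose that for each $j<J$ the inequality

$$\|(I-P_{j+1})UP_j\|\le\gamma\|U\| \tag{3.5}$$

holds on a subspace of $W$ of codimension at most $e$. Then $\dim W\le ne/a+na$.

*Proof.* We maintain subspaces $C\subset\mathbb R^n$ and $W'\subset W$, and a number $\beta$, such that

$$\|Uu\|\le\beta\|U\|\|u\|\quad\text{for }U\in W',\ u\perp C. \tag{3.6}$$

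Initially $C=\mathbb R^n$, $W'=W$ and $\beta=0$.

Suppose $\dim C>a$. Let $P_C$ be the projector onto $C$, and let $M_j$ be the restriction of $P_CP_j$ to $C$. This operator is symmetric. Write $C=F_j\oplus G_j$, where $F_j$ and $G_j$ are its spectral subspaces for $[0,\frac12)$ and $[\frac12,1]$. Since $F_0=\{0\}$ and $F_J=C$, some $j$ satisfies

$$\dim F_j\le a<\dim F_{j+1}.$$

Shrink $W'$ so that (3.5) holds for this $j$, and so that $u'^TUu=0$ for all $u'\in F_{j+1}$ and $u\in F_j$. This costs at most $e+a\dim F_{j+1}$ dimensions.

For unit vectors $u\in G_j$ and $u'\in F_{j+1}$, define

$$v=P_jM_j^{-1}u,\qquad v'=(I-P_{j+1})(I-M_{j+1})^{-1}u',$$

where the inverses are taken on $G_j$ and $F_{j+1}$. Then $P_Cv=u$ and $\|v\|^2=u^TM_j^{-1}u\le2$. Hence $v-u$ is orthogonal to $C$ and has norm at most one. The same holds for $v'$ and $u'$. The identity

$$u'^TUu=v'^TUv-(v'-u')^TUv-u'^TU(v-u),$$

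together with (3.5), (3.6) and the symmetry of $U$, gives

$$|u'^TUu|\le\big(2\gamma+(1+\sqrt2)\beta\big)\|U\|.$$

This bounds the component of $Uu'$ in $G_j$. Its component in $F_j$ is zero, and its component in $C^\perp$ has norm at most $\beta\|U\|$. Since $G_{j+1}^\perp=F_{j+1}\oplus C^\perp$, condition (3.6) holds with $C$ replaced by $G_{j+1}$ and $\beta$ replaced by $2\gamma+5\beta$.

Each repetition removes more than $a$ dimensions from $C$. After $i\le n/a$ repetitions we therefore have $\dim C\le a$ and $\beta=(5^i-1)\gamma/2<\frac12$.

Now impose $P_CUP_C=0$, which costs at most $a\dim C$ dimensions. Every remaining matrix satisfies

$$\|U\|=\|U(I-P_C)+(I-P_C)UP_C\|\le2\beta\|U\|,$$

and so is zero. The total cost was at most $ne/a+na$. □

**LEMMA 3.3.** Let $W_0\supset\dots\supset W_t$ be subspaces of $\mathcal S$ with $\dim W_t\ge N-T$. Let $X_0=\mathbb R^n,X_1,\dots,X_t$ be subspaces with projectors $P_j$. Suppose that for each $j<t$:

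(a) inequality (3.4) holds with $P=P_j$ on a subspace of $W_j$ of codimension at most $rn$;

(b) $X_j$ has a subspace $X_j'$ of codimension at most one such that $\operatorname{dist}(u,X_{j+1})\le\omega\|u\|$ for $u\in X_j'$.

Then $X_t\ne\{0\}$.

*Proof.* Within the subspace in (a), require $U$ to vanish on the orthogonal complement of $X_j'$ in $X_j$. This adds at most $n$ conditions. By symmetry, the range of $P_jU$ then lies in $X_j'$. Hence

$$\|(I-P_{j+1})UP_j\|\le(3n+1)\omega\|U\|\le5^{-5/\epsilon}\|U\|.$$

Take $a=\lfloor\epsilon n/4\rfloor\ge\epsilon n/5$ and $e=(r+1)n\le3\epsilon^2n^2/64$. If $X_t=\{0\}$, Lemma 3.2 applies to $W_t$ and gives

$$\dim W_t\le\tfrac{15}{64}\epsilon n^2+\tfrac14\epsilon n^2<\tfrac12\epsilon n^2\le N-T.$$

This is a contradiction. □

## 4. Limits on the rate of convergence

**4.1. Introduction.** We first construct a quadratic that resists a given method for $T$ evaluations. We then repeat the construction in nested balls, obtaining one function that resists the method forever. The parameters are those of (3.3).

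**4.2. Quadratic functions.**

**THEOREM 4.1.** Let $H_0\in\mathcal S$ satisfy $\|H_0-I\|\le\omega/2$, let $b=H_0e_1$, and let $0<h\le\min\{\omega/12,\zeta/64\}$. For every deterministic method there are $H\in\mathcal S$ with $\|H-H_0\|\le h$, and answers for $q_H$ satisfying (1.2), such that the evaluation points $y_1,\dots,y_T$ satisfy

$$\ln\frac1{\|y_t-H^{-1}b\|}\le(1+\theta)^{t+t/r}\left[t\ln\frac{256}{\zeta}+\Big(1+\frac tr\Big)\ln\frac{4n^2}{h\omega}\right]. \tag{4.1}$$

*Proof.* Put $\kappa=h/n^2$. We maintain a matrix $H$, its minimizer $z$, the space $W$ of (3.1), a $(z,\rho)$-active space $A\subset W$, and a number $\delta\le\kappa\rho$. A *move* replaces $H$ by $H+V$, where $V\in A$ and $\|Vz\|=\delta$. It preserves all earlier function values and has $\|V\|\le\delta/\rho$. It displaces $z$ by a distance between $\delta/2$ and $2\delta$.

Initially $H=H_0$, $z=e_1$, $\rho=\frac12$, $\delta=\kappa/2$, and

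$$A=\{ue_1^T+e_1u^T-(u^Te_1)e_1e_1^T:\ u\in\mathbb R^n\}.$$

(a) *The stages.* Before each evaluation, perform *enlargement stages* for as long as alternative (i) of Lemma 3.1 holds. Such a stage makes the move supplied by the lemma, replaces $A$ by $A'$, and sets

$$\rho_{\rm new}=\omega\delta/4,\qquad\delta_{\rm new}=(\kappa\omega/4)\,\delta^{1+\theta}. \tag{4.2}$$

Next perform an *evaluation stage* at the requested point $y$. If $\|y-z\|<\delta/4$, first make any move. Part (c) shows that one exists. In either case we now have $\|y-z\|\ge\delta/4$. Return $q_H(y)$ and $g=H(y-z)$. Intersect $W$ and $A$ with $\{V:y^TVy=0\}$, and set

$$\rho_{\rm new}=\rho/2,\qquad\delta_{\rm new}=(\zeta/256)\,\delta^{1+\theta}. \tag{4.3}$$

The space $A$ remains active because $2\delta\le\rho/2$. Both kinds of stage give

$$\delta_{\rm new}\le\delta/2,\qquad\delta_{\rm new}/\rho_{\rm new}\le\kappa\delta^\theta. \tag{4.4}$$

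(b) *The number of stages.* The dimension of $A$ starts at $n$ and never exceeds $n$. An evaluation lowers it by at most one, and an enlargement raises it by $r$. Thus at most $(t-1)/r$ enlargements precede evaluation $t$. There are at most $2T\le n^2$ stages in all, so $\|H-H_0\|\le n^2\kappa=h$ throughout. In particular, Lemma 3.1 always applies.

(c) *The space $A$ is nonzero before each evaluation.* Let $A_j,z_j,\rho_j$ be the state after $j$ evaluations and the enlargements that follow them. Put $X_j=A_jz_j$. Then $X_0=\mathbb R^n$. Hypothesis (a) of Lemma 3.3 holds because no further enlargement is possible.

By (4.4), $\|z_{j+1}-z_j\|\le4\kappa\rho_j\le\omega\rho_j$. Also $A_j\cap W_{j+1}\subset A_{j+1}$. For $V$ in this intersection,

$$\operatorname{dist}(Vz_j,X_{j+1})\le\|V\|\,\|z_{j+1}-z_j\|\le\omega\|Vz_j\|.$$

This is hypothesis (b). By induction, Lemma 3.3 gives $A_j\ne\{0\}$ for every $j<T$.

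(d) *The gradient answers remain valid.* Consider an evaluation stage at $y$ with parameter $\delta$. Let $d\ge\delta/4$ be the distance from $y$ to the minimizer when the answer is given. Then $\|g\|\ge d/2\ge\delta/8$.

Let $V_i$ be the later moves, and let $z^i$ be the minimizer just before $V_i$ is made. By (4.3) and (4.4),

$$\sum_i\|V_iz^i\|\le\frac{\zeta\delta^{1+\theta}}{128},\qquad\sum_i\|V_i\|\le h\delta^\theta.$$

The minimizer subsequently travels at most $\delta/64$. Hence $\|y-z^i\|\le2d$, and the final minimizer is at least $\delta/8$ from $y$. For the final matrix $H$,

$$\|\nabla q_H(y)-g\|=\Big\|\sum_iV_iy\Big\|\le\frac{\zeta\delta^{1+\theta}}{128}+2dh\delta^\theta\le\frac\zeta8\,\delta^\theta\|g\|.$$

Since $\delta\le8\min\{1,\|g\|\}$ and $\theta\le1$, condition (1.2) follows.

(e) *The distance bound.* Each stage multiplies $\ln(1/\delta)$ by $1+\theta$ and then adds either $\ln(4/(\kappa\omega))$ or $\ln(256/\zeta)$. The count in (b) and the distance $\delta/8$ in (d) now give (4.1). □

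**COROLLARY 4.2.** Fix $\epsilon$ and $\zeta$, and let $n$ be sufficiently large. For every deterministic method there are a quadratic $\frac12x^THx-e_1^Tx$ with $\|H-I\|\le\zeta/64$, and answers satisfying (1.1), for which (1.5) holds.

*Proof.* Apply Theorem 4.1 with $H_0=I$, $\theta=0$ and $h=\omega/12$. For large $n$ we have $h\le\zeta/64$, $h\omega/(4n^2)\ge n^{-5}$ and $n^{-5/r}\ge\frac12$. □

For $\zeta<\frac13$, the plain iteration $x_{k+1}=x_k-g_k$ converges on these quadratics with ratio at most $3\zeta$. The dependence of the ratio on $\zeta$ in (1.5) is therefore also correct up to a constant factor.

**4.3. The optimal order.** Fix a smooth function $\phi$ that is supported in the open unit ball and equals one on the closed ball of radius $\frac12$. Start with $f_0(x)=\frac12\|x\|^2$, $m_0=0$ and $H_0=I$. Given radii $R_i>0$ and matrices $V_i\in\mathcal S$, use the coordinate $y=e_1+(x-m_i)/R_i$ at level $i$, and define

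$$\begin{aligned}
f_{i+1}(x)&=f_i(x)+\tfrac12R_i^2\,\phi(y-e_1)\,y^TV_iy,\\
H_{i+1}&=H_i+V_i,\\
m_{i+1}&=m_i+R_i\big(H_{i+1}^{-1}H_ie_1-e_1\big).
\end{aligned} \tag{4.5}$$

Let $\Omega_i$ be the open ball with center $m_i$ and radius $R_i$.

**LEMMA 4.3.** Let $R_0$ be sufficiently small. Suppose $\|V_i\|\le R_i^p$ and $R_{i+1}\le R_i/4$ for all $i$. Then:

(i) $\|H_i-I\|\le\omega/2$, and $f_i\in\mathcal F_p$ has minimizer $m_i$;

(ii) for $\|x-m_i\|\le R_i/2$, the function $f_{i+1}(x)$ equals $R_i^2q_{H_{i+1}}(y)$ plus a constant, where $b=H_ie_1$;

(iii) $f_i$ converges to a function $f\in\mathcal F_p$ whose value and gradient agree with those of $f_i$ outside $\Omega_i$, and whose minimizer satisfies $\|x^*-m_i\|\le R_i/2$.

*Proof.* A derivative of order $j\le p$ of $f_{i+1}-f_i$ is bounded by $CR_i^{p+2-j}\le CR_i^2$. These bounds are summable, with small sum. This gives convergence, membership in $\mathcal F_p$, and the bound on $H_i$.

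Next, $\|m_{i+1}-m_i\|\le2R_i^{p+1}\le R_i/4$. Thus $\Omega_{i+1}$ lies within $R_i/2$ of $m_i$. By induction, $f_i$ is quadratic on $\Omega_i$ with Hessian $H_i$ and minimizer $m_i$, and (ii) follows from (4.5). All changes made after $f_i$ are supported in $\Omega_i$, and $m_i\to x^*$. This proves (iii). □

**THEOREM 4.4.** Let $0\le\theta\le1/n$, and define $\bar\tau$ by

$$\ln\bar\tau=\Big(1+\frac1r\Big)\theta+\frac1T\ln\frac{35pn}{\epsilon^2}. \tag{4.6}$$

For every deterministic method there are $f\in\mathcal F_p$, answers satisfying (1.2), and a constant $C$ such that

$$\|x_k-x^*\|\ge\exp(-C\bar\tau^{\,k})\quad\text{for all }k.$$

*Proof.* Divide the evaluations into consecutive blocks of length $T$, indexed by $i\ge0$. In block $i$, pass every requested point, in the level $i$ coordinate, to the construction of Theorem 4.1. Use the initial matrix $H_i$, the bound $h=R_i^p$, and the tolerance $\zeta R_i^\theta$ in place of $\zeta$. These choices are permitted when $R_0$ is small. Let $H_i+V_i$ be the final matrix.

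The quadratic value determines $y^TV_iy$, and hence $f_{i+1}(x)$. We return this value to the method. The gradient answer depends on the position of $x$.

If $\|x-m_i\|\le R_i/2$, return $R_i$ times the quadratic gradient answer. The choice of tolerance ensures that (1.2) holds for $f_{i+1}$.

Otherwise return $\nabla f_i(x)$. This vector has norm at least $R_i/4$ and differs from $\nabla f_{i+1}(x)$ by $O(R_i^{p+1})$. Again (1.2) holds when $R_0$ is small.

Let $\Lambda_i$ be the right side of (4.1) for this block at $t=T$, and set $R_{i+1}=R_ie^{-\Lambda_i}$. No point of block $i$ lies in $\Omega_{i+1}$. By Lemma 4.3, all answers in this block remain valid for the limit $f$, and all its points are at least $R_{i+1}/2$ from $x^*$.

Put $\ell_i=\ln(1/R_i)$. For small $R_0$, the terms in the bracket of (4.1) that do not involve $R_i$ have sum at most $\ell_i$. Therefore

$$\ell_{i+1}\le(1+\theta)^{T+T/r}\big[2+T\theta+p(1+T/r)\big]\ell_i\le\bar\tau^{\,T}\ell_i,$$

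where we used $T\theta\le n/2$ and $T/r\le32n/\epsilon^2$. The theorem follows. □

We can now state the main result.

**THEOREM 4.5.** Fix $p\ge3$ and $\zeta\in(0,1)$. As $n\to\infty$, uniformly for $0\le\theta\le1/n$,

$$\max\Big\{\theta e^{-n\theta},\ \frac{2\ln n-O(\ln\ln n)}{n^2}\Big\}\le\tau^*(n,\theta)-1\le(1+o(1))\theta+\frac{2\ln n+O(\ln\ln n)}{n^2}.$$

In particular, (1.4) holds.

*Proof.* For the upper bound, take $\epsilon=1/\ln n$ in Theorem 4.4.

For the lower bound, use Theorem 2.2. The value model gives $\tau^*\ge\tau_n$. For $\lambda=N^{-1}\ln(n/(4\ln n))$ and large $n$,

$$e^{N\lambda}\big(e^{(n+1)\lambda}-1\big)\le\frac n{4\ln n}\cdot\frac{4\ln n}{n}=1.$$

Hence $\ln\tau_n\ge\lambda$. If $\theta>0$, the secant model gives $\tau^*\ge\sigma$, where $\sigma>1$ solves $\sigma^n(\sigma-1)=\theta$. Since $\sigma\le1+\theta$, we have $\sigma-1\ge\theta e^{-n\theta}$. □

**4.4. Randomized methods.** The function in Theorem 4.4 depends on the method. Under (1.1), one random function serves against all methods, and the errors can come from a fixed rounding rule.

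**THEOREM 4.6.** There are a random function $f\in\mathcal F_p$ and a fixed map $G:\mathbb R^n\to\mathbb R^n$, with $\|G(v)-v\|\le\zeta\|G(v)\|$ for all $v$, that have the following property. For every randomized method receiving $f(x)$ and $G(\nabla f(x))$, almost surely

$$\limsup_{k\to\infty}\Big(\ln^+\frac1{\|x_k-x^*\|}\Big)^{1/k}\le\Big(\frac{801pn}{\epsilon^2}\Big)^{1/T}.$$

The proof is in the Appendix. By Fubini's theorem, each method obeys this bound almost surely on some fixed $f\in\mathcal F_p$. Taking $\epsilon=1/\ln n$ extends (1.4) to randomized methods.

## 5. Conclusion

**5.1. Summary of results.** With exact function values, Carter's condition (1.1) is sufficient for q-superlinear convergence on $\mathcal F_p$. The optimal order is $1+(2+o(1))\ln n/n^2$. The local phase of the algorithm attaining it uses the approximate gradients only as a safeguard, and the lower bounds show that no other use of them improves the leading term.

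For deterministic methods, the leading term is unchanged under (1.2) when $\theta=o(\ln n/n^2)$. When $\ln n/n^2\ll\theta\ll1/n$, the optimal order is $1+(1+o(1))\theta$, and a secant model attains it.

**5.2. Final remarks.** Our bounds match asymptotically in $n$. We have not determined whether $\tau_n$ is exactly optimal in any fixed dimension. When $\theta$ is comparable to $\ln n/n^2$, the two bounds in Theorem 4.5 can differ by a factor of two.

The lower bounds on the error use functions of finite smoothness, so the optimal order for analytic functions remains open. Corollary 4.2 and the results for $\theta>0$ are proved only for deterministic methods. Finally, Algorithm (1) relies on exact values and exact arithmetic. It shows what order is attainable, and we make no claim about its practical efficiency.

## 6. Appendix

**6.1. Random quadratics.** We use the inequality of Brudnyi and Ganzburg [4] in the following form. If $Q$ is a nonzero polynomial of degree at most $d$ and $\xi$ is uniform on a convex body $K\subset\mathbb R^m$, then

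$$\Pr\Big(|Q(\xi)|\le\lambda\max_K|Q|\Big)\le4m\lambda^{1/d}. \tag{6.1}$$

Constants in this appendix may depend on $n,\epsilon,p,\zeta$, but not on $h$, $H_0$ or the method. Put $L=800n/\epsilon^2$.

**LEMMA 6.1.** Let $\|H_0-I\|\le\omega/2$ and $b=H_0e_1$. Let $H$ be uniform on $\{H\in\mathcal S:\|H-H_0\|\le h\}$. Suppose a Borel rule chooses $y_1,\dots,y_T$ using only the previous values of $q_H$. For sufficiently small $h$,

$$\Pr\Big(\min_t\|y_t-H^{-1}b\|<h^L\Big)\le Ch^{1/n^2}.$$

*Proof.* (a) *A typical matrix.* Given the first $t$ values, $H$ is uniform on the intersection $K_t$ of the ball with a translate of $W_t$. This follows inductively from Fubini's theorem, because each new linear measurement is determined by the preceding answers.

Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $V\mapsto VH^{-1}b$ on $W_t$, with the Frobenius norm. For $1\le k\le n$, let $\Pi_{t,k}(H)$ be the square root of the $k$th elementary symmetric function of the $\sigma_i^2$. Then

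$$\sigma_1\cdots\sigma_k\le\Pi_{t,k}(H)\le2^n\sigma_1\cdots\sigma_k.$$

Also put $\Pi_{t,0}(H)=\|y_{t+1}-H^{-1}b\|$. On $K_t$, each $(\det H)^{2n}\Pi_{t,k}(H)^2$ is a polynomial of degree at most $2n^2$, and $2^{-n}\le\det H\le2^n$. By (6.1) and a volume estimate for the ball, outside an event of probability $Ch^{1/n^2}$ we have

$$\|H-H_0\|\le h-h^2,\qquad\Pi_{t,k}(H)\ge h\max_{K_t}\Pi_{t,k}\quad(0\le t<T,\ 0\le k\le n). \tag{6.2}$$

Fix such an $H$, and put $z=H^{-1}b$.

(b) *Active spaces.* Put $r_1=\lfloor r/2\rfloor\ge r/3$ and $\rho_0=\frac14$. At $t=0$, all $n$ singular values are at least $\|z\|/\sqrt2\ge\rho_0$.

To define $\rho_t$, begin with the level $\omega\rho_{t-1}$. Multiply it by $h^8$ for as long as doing so increases, by at least $r_1$, the number of singular values at or above the level. By interlacing, an evaluation lowers this number by at most one. Hence at most $t/r_1$ multiplications occur through time $t$, and

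$$\rho_t\ge\tfrac14\omega^Th^{768n/\epsilon^2}. \tag{6.3}$$

Let $A_t\subset W_t$ be spanned by the singular vectors with $\sigma_i\ge\rho_t$. This space is $(z,\rho_t)$-active. Put $X_t=A_tz$. For $V\in A_t\cap W_{t+1}$,

$$\operatorname{dist}(Vz,X_{t+1})\le\rho_{t+1}\|V\|_F\le\omega\|Vz\|.$$

Thus hypothesis (b) of Lemma 3.3 holds.

(c) *No enlargement is possible.* Apply Lemma 3.1 to $A_t$ with $\delta=h^2\rho_t$, and put $m=\dim A_t$. Suppose alternative (i) holds. Then $m+r\le n$, and $H+V\in K_t$ because $\|V\|\le h^2$.

The singular values at $H+V$ differ from those at $H$ by at most $2\delta\le\rho_t/2$. Moreover, the one with index $m+r$ is at least $\omega\delta/(4\sqrt n)$. Therefore

$$\Pi_{t,m+r}(H+V)\ge c\,\sigma_1\cdots\sigma_m\,\rho_t^r\,h^{2r}$$

for a constant $c>0$. By the definition of $\rho_t$, all of $\sigma_{m+1},\dots,\sigma_{m+r}$ are below $\rho_t$, and at least half are below $h^8\rho_t$. Hence

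$$\Pi_{t,m+r}(H)\le2^n\sigma_1\cdots\sigma_m\,\rho_t^r\,h^{4r}.$$

For small $h$ these estimates contradict (6.2). Thus alternative (ii) holds, and Lemma 3.3 gives $A_t\ne\{0\}$ for $t<T$.

(d) *The distance bound.* Choose $V\in A_t$ with $\|V\|=h^2$. Both $H$ and $H+V$ lie in $K_t$, and their minimizers are at least $h^2\rho_t/2$ apart. Hence $\max_{K_t}\Pi_{t,0}\ge h^2\rho_t/4$. By (6.2) and (6.3),

$$\|y_{t+1}-z\|\ge h^3\rho_t/4\ge h^L$$

for small $h$. □

**6.2. Proof of Theorem 4.6.** Define $G(v)$ by rounding $\|v\|$ up to an integer power of $1+\zeta/2$ and rounding its direction to a fixed finite $\zeta/2$-net of the unit sphere. Put $G(0)=0$. This map has the required accuracy.

In (4.5), take $R_0$ small, $h_i=R_i^p$ and $R_{i+1}=R_ih_i^L$. Choose the $V_i$ independently and uniformly from $\{V\in\mathcal S:\|V\|\le h_i\}$. Lemma 4.3 gives $f\in\mathcal F_p$. Let $t_i$ be the first index with $x_{t_i}\in\Omega_i$, or infinity if there is none.

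Condition on the seed and on $V_0,\dots,V_{i-1}$. Since $f$ agrees with $f_i$ outside $\Omega_i$, these data determine $t_i$ and, when it is finite, the run through the choice of $x_{t_i}$.

Until the method enters $\Omega_{i+1}$, it receives the answers for $f_{i+1}$. The answers outside $\Omega_i$ are already determined. In $\Omega_i\setminus\Omega_{i+1}$, the gradient norm lies between $R_{i+1}/2$ and $4R_i$. The rounded gradient there belongs to a fixed set of at most $C\ln(1/R_i)$ vectors.

Fix a list of $T$ vectors from this set. Starting at time $t_i$, supply the values of $f_{i+1}$, and use the list for the gradient answers at points of $\Omega_i$. In the level $i$ coordinate, this defines a rule of the kind in Lemma 6.1.

If $t_{i+1}<t_i+T$, the actual run agrees with one of these rules through its first point in $\Omega_{i+1}$. In the same coordinate, that point is within $h_i^L$ of the quadratic's minimizer. A union bound gives

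$$\Pr(t_i<\infty,\ t_{i+1}<t_i+T)\le C\big(C\ln(1/R_i)\big)^T R_i^{p/n^2}.$$

These probabilities are summable. By the Borel–Cantelli lemma, almost surely $t_i\ge iT-C'$ for all $i$, with a finite random $C'$.

Thus $x_k\notin\Omega_i$ for some $i\le k/T+O(1)$, and Lemma 4.3 gives $\|x_k-x^*\|\ge R_i/2$. Finally,

$$\ln(1/R_i)=(1+pL)^i\ln(1/R_0),\qquad1+pL\le801pn/\epsilon^2,$$

which proves the theorem. □
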